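# Why Can Mixing RL and On-Policy Distillation Win? A Four-Moment Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) showed that, in a nonlinear two-stage model, a fixed mixture of reinforcement learning (RL) and on-policy distillation (OPD) can beat both tuned pure methods at equal cost. We give a simpler proof of that theorem at full strength. The original argument transfers risk from a reference process through backward value functions. We follow four moments of the actual learner forward in time. They satisfy an affine recursion up to a small error, and evaluating the recursion at a corner of the invariant rectangle shows that it cannot amplify errors. The resulting constants never exceed the original ones. They grow linearly with the number of updates, whereas the original constants can grow exponentially.

## 1 Introduction

RL follows a noisy reward signal, while OPD follows a teacher that may be biased. Theorem 4.1 of Anonymous (2026) gives conditions under which a fixed mixture of the two has lower expected regret than every affordable prescribed RL schedule and every affordable adaptive OPD rule. Its margin is computed from four scalar recursions. We ask: *can the same recursions also control the nonlinear learner?*

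**The step to be simplified.** Most of the original proof shows that actual risk is close to the risk of a linearized reference process. It builds that process's value functions and bounds their gradients through products of sampled matrices. It then charges separately for changes in the update map and the sampling law, and telescopes along the actual trajectory. The sampled matrices can have norm above one, which produces exponential constants.

**Our contribution.** We replace this transfer argument by an induction on one vector, the expectation of $(X,Y,X^2,Y^2)$, where $X,Y$ are the scaled logit errors.

1. **Containment already gives stability.** The theorem's hypotheses keep the learner in a rectangle. At a suitable corner, this says that the moment recursion has weighted absolute row sums at most one (Lemma A.2).
2. **One calculation gives the recursion and its error.** The exact conditional moments reduce to the four recursions at scale zero. Their change at positive scale is the whole one-step error (Lemma A.3).
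3. **The teacher needs no separate constant.** Nonnegativity of KL divergence gives the OPD floor, with an error covered by the terminal Taylor constant.

**Scope and limitations.** The model, hypotheses, and comparison classes are those of the original theorem, so RL rates are fixed before training. Appendix A contains the whole proof and invokes no result from the original paper or the other works cited.

## 2 Related Work

The only earlier proof we know is that of Anonymous (2026, Appendix B.1), which draws on their Lemma A.1 and Theorem A.3. Table 1 compares the two arguments.

Table 1: What each proof requires.

| Task | Anonymous (2026) | This proof |
|---|---|---|
| Objects followed in time | Actual process, reference process, backward value functions | Four actual moments and their recursion |
| One-step error | Samplewise map error, total variation between action laws, oscillation of the values | Difference of explicit conditional moments |
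| Error propagation | Sampled matrix norms, value gradients along affine histories | Evaluation at a corner |
| Teacher floor | Separate Taylor constant with segment conditions | Nonnegativity of KL |
| Factor after $k$ updates | $\sum_{j<k}L^j$, with $L\ge1$ | $k$ |

**Ideas retained.** Four ingredients come from Anonymous (2026) and are reproved here. They are containment by convex combinations, the fact that OPD cannot cross its teacher, coordinatewise minimization over RL rates, and the quadratic expansion of terminal regret. Greedy rates for noisy quadratics appear earlier in Schaul et al. (2013), and Wu et al. (2018, Theorem 3) show that they are optimal in one dimension.

**Perturbed moment recursions.** Adding local errors along a stable recursion is the classical consistency and stability argument (Lax & Richtmyer, 1956). Rudolf & Schweizer (2018) give a version for Markov chains. Closed moment equations underlie the theory of polynomial processes (Cuchiero et al., 2012), and Naghnaeian & Del Vecchio (2017) propagate closure errors through linear moment equations. Our teacher bound is an instance of the Gibbs variational inequality. What we add is the observation that the existing containment hypothesis supplies the stability estimate for this model.

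**Combining rewards and teachers.** Jiang et al. (2026) study conflicts between reward and distillation gradients. Sabbaghi et al. (2026) analyze reward improvement under advantage-based distillation. These questions differ from the equal-budget comparison considered here.

## 3 Problem Setup

**Policy and regret.** Let $\sigma$ be the logistic function. Fix optimal probabilities $p_\star=\sigma(u_p)$ and $s_\star=\sigma(u_s)$, with variances $h_p=p_\star(1-p_\star)$ and $h_s=s_\star(1-s_\star)$. At logit error $\theta=(x,y)$, put $p=\sigma(u_p+x)$ and $s=\sigma(u_s+y)$. The regret is

$$
\mathcal L(\theta)=\mathrm{KL}(p\|p_\star)+pD_s,\qquad D_s=\mathrm{KL}(s\|s_\star), \tag{1}
$$

where KL denotes Bernoulli divergence. For a scale $\varepsilon>0$, training starts at $\varepsilon(x_0,y_0)$. The teacher probabilities are $q_A=p_\star+\varepsilon h_ph_1$ and $q_B=s_\star+\varepsilon h_sh_2$.

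**Updates.** Each update independently draws a root action $A\sim\mathrm{Ber}(p)$ and a leaf action $B\sim\mathrm{Ber}(s)$. The leaf action matters only when $A=1$. The noise $\zeta$ is independent of the actions and the past, with $\mathbb E\zeta=0$, $\mathbb E\zeta^2=\nu$, and $|\zeta|\le T$. With $a=A-p$ and $b=B-s$, the reward and teacher directions are

$$
\begin{aligned}
\widehat g&=\big(-(x+D_s)a^2-Ayab+\varepsilon\zeta a,\ A[-yb^2+\varepsilon\zeta b]\big),\\
\widehat u&=\big(q_A-p,\ A(q_B-s)\big).
\end{aligned}\tag{2}
$$

A step $\alpha$ with teacher fraction $w$ gives $\theta'=\theta+\alpha(r\widehat g+w\widehat u)$, where $r=1-w$.

**Costs and comparison classes.** Fix a budget $\mathcal B$, a rollout cost $c_0\ge0$, and signal costs $c_R,c_D>0$.

- The RL class $\mathcal A_R$ has $w=0$. It contains all prescribed schedules of at most $N_R=\lfloor\mathcal B/(c_0+c_R)\rfloor$ steps in $[0,a_{\max}]$.
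- The OPD class $\mathcal A_D$ has $w=1$. It contains all affordable rules with steps in $[0,4]$, including history-dependent steps and stopping.
- The mixture takes $K_M\le\lfloor\mathcal B/(c_0+c_R+c_D)\rfloor$ steps of size $\lambda$, with a fixed fraction $w\in(0,1)$.

We write $\theta^\pi$ for the output of a pure rule $\pi$ and $\theta^M$ for that of the mixture.

**Rectangle conditions.** Fix $\mathcal D=[-R_1,R_1]\times[-R_2,R_2]$ and $\varepsilon_0>0$. Put $p_\pm=\sigma(u_p\pm\varepsilon_0R_1)$ and

$$
a_-=\min(p_-,1-p_+),\qquad a_+=\max(p_+,1-p_-),\qquad \underline v_p=\min_{z\in\{p_-,p_+\}}z(1-z).
$$

Define $b_-,b_+,\underline v_s$ in the same way from $s_\pm=\sigma(u_s\pm\varepsilon_0R_2)$. The hypotheses, numbered (67) in the original paper, are

$$
\begin{gathered}
(x_0,y_0)\in\mathcal D,\qquad 0<\lambda\le a_{\max}\le4,\qquad a_{\max}\max(a_+^2,b_+^2)\le1,\\
\varepsilon_0R_2^2/8+(R_2b_++T)/a_-\le R_1,\qquad T/b_-\le R_2,\\
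h_p|h_1|\le R_1\underline v_p,\qquad h_s|h_2|\le R_2\underline v_s,\qquad 0<h_ph_1\le x_0\underline v_p.
\end{gathered}\tag{3}
$$

Since $a_-,b_-\le1/2\le b_+$, the second line implies

$$
R_2+2T\le R_1,\qquad 2T\le R_2. \tag{4}
$$

## 4 Central Result: The Three-Way Comparison with Linear Error Constants

### The Moment Map and the Margin

Put $G(z)=z(1-4z)$ and $b_0=(1-p_\star)h_ph_s$. Define the affine map $\Phi_{\alpha,w}:(m,n,U,V)\mapsto(m',n',U',V')$ by

$$
\begin{aligned}
m'&=(1-\alpha h_p)m+\alpha wh_ph_1,\\
n'&=(1-\alpha p_\star h_s)n+\alpha wp_\star h_sh_2,\\
U'&=(1-\alpha h_p)^2U+2\alpha wh_ph_1(1-\alpha h_p)m+(\alpha wh_ph_1)^2\\
&\qquad+\alpha^2r^2\{G(h_p)U+b_0V+\nu h_p\},\\
V'&=(1-p_\star)V+p_\star\big[(1-\alpha h_s)^2V+2\alpha wh_sh_2(1-\alpha h_s)n+(\alpha wh_sh_2)^2\\
&\qquad+\alpha^2r^2\{G(h_s)V+\nu h_s\}\big].
\end{aligned}\tag{5}
$$

This is the original recursion (64), with its fourth moment $F(z)=z(1-3z)$ written as $z^2+G(z)$.

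Apply $\Phi_{\lambda,w}$ to $(x_0,y_0,x_0^2,y_0^2)$ a total of $K_M$ times, and let $R_M=(h_pU+p_\star h_sV)/2$ at the result.

For RL, start from $(\ell_{1,0},\ell_{2,0})=(x_0^2,y_0^2)$. Set $w=0$ and $(U,V)=(\ell_{1,k},\ell_{2,k})$ in (5). Let $\ell_{1,k+1}$ and $\ell_{2,k+1}$ be the separate minima of $U'$ and $V'$ over $\alpha\in[0,a_{\max}]$. The margin is

$$
\Gamma=\min\{R_R,R_D\}-R_M,\qquad R_R=\frac{h_p\ell_{1,N_R}+p_\star h_s\ell_{2,N_R}}2,\qquad R_D=\frac{h_ph_1^2}2.
$$

Our error constants are

$$
\begin{aligned}
\widetilde C_R&=t+N_RQ_{\max}\{a_{\max}R_1+L_\pi/2\},\\
\widetilde C_M&=t+K_MQ_{\max}\{\lambda R_1(r+w/10)+L_\pi/2\},
\end{aligned}\tag{6}
$$

where, as in the original paper,

$$
t=\frac{R_1^3+R_2^3}{30}+\frac{h_sR_1R_2^2}{8},\qquad Q_{\max}=\frac{h_pR_1^2+p_\star h_sR_2^2}{2},\qquad L_\pi=\frac{R_1+p_\star R_2}{2}.
$$

**Theorem 4.1** (Separation with linear error constants)**.** *Assume (3). For every $0<\varepsilon\le\varepsilon_0$,*

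$$
\inf_{\pi\in\mathcal A_R\cup\mathcal A_D}\mathbb E\mathcal L(\theta^\pi)-\mathbb E\mathcal L(\theta^M)\ \ge\ \varepsilon^2\big\{\Gamma-\varepsilon(\widetilde C_R+\widetilde C_M)\big\}. \tag{7}
$$

**Proof mechanism.** The actual moments obey (5) up to an error of order $\varepsilon$ per update. Containment makes (5) nonexpansive, so these errors at worst add. Monotonicity of (5) then covers every RL schedule, and a pathwise bound covers OPD. Appendix A gives the details.

### Recovering the Original Theorem

The original statement uses $E=\max(C_R,t_D)+C_M$. Here $t_D$ is a Taylor constant for the teacher floor, whose value we do not need, and

$$
\begin{aligned}
C_R&=t+H_0Ra_{\max}B_R\sum_{j=0}^{N_R-1}L^j+N_RQ_{\max}L_\pi/2,\\
C_M&=t+H_0R\lambda(rB_R+wB_D)\sum_{j=0}^{K_M-1}L^j+K_MQ_{\max}L_\pi/2.
\end{aligned}\tag{8}
$$

Its remaining constants are $R=\max(R_1,R_2)$, $H_0=h_p+p_\star h_s$, $B_D=R^2/20$, and

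$$
\begin{aligned}
B_R&=\max\{R_1^2/2+3R_2^2/8+R_1R_2/4+TR_1/4,\ R_2^2/2+TR_2/4\},\\
L&=1+a_{\max}(1-p_\star)[\max(s_\star,1-s_\star)-(1-p_\star)]_+.
\end{aligned}
$$

**Corollary 4.2** (Theorem 4.1 of Anonymous, 2026)**.** *Assume (3) and $\Gamma>0$. For every $0<\varepsilon\le\min\{\varepsilon_0,\Gamma/(2E)\}$, the left side of (7) is at least $\varepsilon^2\Gamma/2>0$.*

*Proof.* By (4), $R=R_1$. Since $Q_{\max}\le H_0R^2/2$ and $B_R\ge R^2/2$, every $w\in[0,1]$ satisfies

$$
Q_{\max}R_1(r+w/10)\le H_0R(rB_R+wB_D).
$$

As $L\ge1$, comparing (6) with (8) term by term gives $\widetilde C_R\le C_R$ and $\widetilde C_M\le C_M$. Hence $\varepsilon(\widetilde C_R+\widetilde C_M)\le\varepsilon E\le\Gamma/2$, and (7) applies. The case $E=0$ allowed in the original statement does not occur, because $R_1\ge x_0>0$ gives $t>0$. □

## 5 Discussion

A sampled update may increase the distance between two trajectories, and this is the source of $L^j$ in (8). Expected quadratic regret depends only on moments, and the moment map does not expand. Working with moments therefore shortens the argument and removes the exponential factor.

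The gain is visible at moderate budgets. Take $p_\star=s_\star=.55$, $(R_1,R_2)=(10,3)$, $T=1$, $a_{\max}=2$, $\lambda=.6$, $w=.5$, and $(N_R,K_M)=(25,20)$. Anonymous (2026, Appendix I.4) report $C_R\approx42168$ and $C_M\approx4819$. Formula (6) gives about $7476$ and $1651$, which enlarges the guaranteed scale about fivefold. That scale remains far below the one reached by their computer-assisted certificates for particular parameter regions.

The induction averages an affine map with deterministic coefficients. It does not extend to RL rates chosen from the observed state.

## A Proof of the Central Result

We compute the conditional moments, deduce stability from containment, and bound the one-step error. The last subsection completes the comparison.

### A.1 Scaled Updates and Their Conditional Moments

**Normalization.** Multiply $\varepsilon,\varepsilon_0$ by $R_1$, and divide $x_0,y_0,h_1,h_2,\zeta,T,R_1,R_2$ by $R_1$. This preserves the learner, the conditions (3), and both sides of (7). We may therefore assume $R_1=1$. Then (4) gives

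$$
R_2\le1,\qquad \nu\le T^2\le\min\{1/16,\ R_2^2/4\}.
$$

**Logistic bounds.** We use $0<\sigma'\le1/4$ and $|\sigma''|\le1/(6\sqrt3)<1/10$. The function $D(z)=\mathrm{KL}(\sigma(u+z)\|\sigma(u))$ has derivative $z\sigma'(u+z)$. Integration gives

$$
0\le D(z)\le z^2/8,\qquad |D(z)-\sigma'(u)z^2/2|\le|z|^3/30. \tag{9}
$$

**One update.** Write $\theta=\varepsilon Z$ with $Z=(X,Y)$. Put $v_p=p(1-p)$, $v_s=s(1-s)$, $\delta=D_s/\varepsilon$, and

$$
\bar v_p=\int_0^1\sigma'(u_p+\tau\varepsilon X)\,d\tau,\qquad \bar v_s=\int_0^1\sigma'(u_s+\tau\varepsilon Y)\,d\tau.
$$

Thus $p-p_\star=\varepsilon\bar v_pX$ and $s-s_\star=\varepsilon\bar v_sY$. The update becomes

$$
\begin{aligned}
X'&=X+\alpha\big[ra\{\zeta-(X+\delta)a-AYb\}+w(h_ph_1-\bar v_pX)\big],\\
Y'&=Y+\alpha A\big[rb(\zeta-Yb)+w(h_sh_2-\bar v_sY)\big].
\end{aligned}\tag{10}
$$

These formulas also define an update at $\varepsilon=0$, where $p=p_\star$, $s=s_\star$, and $\delta=0$. Until Section A.4, fix $Z\in\mathcal D$, $\alpha\in[0,a_{\max}]$, $w\in[0,1]$, and $\varepsilon\in[0,\varepsilon_0]$. Let $\mathbb E_\varepsilon$ average one update from $Z$.

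We have $\mathbb Ea^2=v_p$, $\mathrm{Var}(a^2)=G(v_p)$, and $\mathbb E[Aa^2]=(1-p)v_p$. The variables $\zeta a$, $a^2$, and $Aab$ are pairwise uncorrelated, because $\zeta$ and $b$ are centered and $\zeta,A,B$ are independent. The same reasoning applies to the leaf given $A=1$. Therefore

$$
\begin{aligned}
\mathbb E_\varepsilon X'&=X+\alpha\mu_1,& \mathbb E_\varepsilon X'^2&=(X+\alpha\mu_1)^2+\alpha^2r^2S_1,\\
\mathbb E_\varepsilon Y'&=Y+\alpha p\mu_2,& \mathbb E_\varepsilon Y'^2&=(1-p)Y^2+pW,
\end{aligned}\tag{11}
$$

where $W=\mathbb E_\varepsilon[Y'^2\mid A=1]=(Y+\alpha\mu_2)^2+\alpha^2r^2S_2$ and

$$
\begin{aligned}
\mu_1&=w(h_ph_1-\bar v_pX)-rv_p(X+\delta),& S_1&=G(v_p)(X+\delta)^2+(1-p)v_pv_sY^2+\nu v_p,\\
\mu_2&=w(h_sh_2-\bar v_sY)-rv_sY,& S_2&=G(v_s)Y^2+\nu v_s.
\end{aligned}
$$

At $\varepsilon=0$, the drifts are $\mu_1=h_p(wh_1-X)$ and $\mu_2=h_s(wh_2-Y)$. Comparing (11) with (5) gives

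$$
\mathbb E_0\,\phi(Z')=\Phi_{\alpha,w}(\phi(Z)),\qquad \phi(Z):=(X,Y,X^2,Y^2). \tag{12}
$$

We measure errors against $\rho=\phi(1,R_2)=(1,R_2,1,R_2^2)$. Absolute values and inequalities of vectors are componentwise.

### A.2 Containment Implies Stability

**Lemma A.1** (Containment)**.** *Almost surely, $Z'\in\mathcal D$.*

*Proof.* Rearranging (10) gives

$$
\begin{aligned}
X'&=(1-\alpha ra^2-\alpha w\bar v_p)X+\alpha ra^2\Big(\frac{\zeta-AYb}{a}-\delta\Big)+\alpha w\bar v_p\,\frac{h_ph_1}{\bar v_p},\\
Y'&=(1-\alpha rb^2-\alpha w\bar v_s)Y+\alpha rb^2\,\frac{\zeta}{b}+\alpha w\bar v_s\,\frac{h_sh_2}{\bar v_s}\qquad\text{if }A=1.
\end{aligned}
$$

Here $a_-\le|a|\le a_+$ and $\underline v_p\le\bar v_p\le1/4$, with the analogous leaf bounds. Also $0\le\delta\le\varepsilon_0R_2^2/8$ by (9). The first line of (3) makes each expression a convex combination of three points. The other two lines place those points in the required interval. If $A=0$, then $Y'=Y$. □

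**Lemma A.2** (The moment map is nonexpansive)**.** *Let $\xi,\xi'\in\mathbb R^4$ and $c\ge0$. If $|\xi-\xi'|\le c\rho$, then $|\Phi_{\alpha,w}(\xi)-\Phi_{\alpha,w}(\xi')|\le c\rho$.*

*Proof.* Write $\Phi_{\alpha,w}(\xi)=d+M\xi$. It suffices to show $\sum_j|M_{ij}|\rho_j\le\rho_i$ for each row $i$. Rows 1 and 2 have only a diagonal entry, which lies in $[0,1]$.

For $i=3,4$, identity (12) and Lemma A.1 at $\varepsilon=0$ give

$$
d_i+M_{i1}X+M_{i2}Y+M_{i3}X^2+M_{i4}Y^2\le\rho_i\qquad\text{on }\mathcal D.
$$

By (5), $d_i,M_{i3},M_{i4}\ge0$. Choose a corner of $\mathcal D$ where both linear terms are nonnegative. The left side there equals $d_i+\sum_j|M_{ij}|\rho_j$. □

### A.3 The Error in One Update

The formulas in (11) are smooth in $\varepsilon$, so the error is of order $\varepsilon$. The next lemma supplies the explicit constant needed for Corollary 4.2.

**Lemma A.3** (One-step moment error)**.** *With $\beta=r+w/10$,*

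$$
\big|\mathbb E_\varepsilon\phi(Z')-\Phi_{\alpha,w}(\phi(Z))\big|\le\varepsilon\,(\alpha\beta+L_\pi/2)\,\rho .
$$

*Proof.* Let $\Delta$ denote a quantity's value at $\varepsilon$ minus its value at zero, with $Z$ fixed. By (12), we must bound $\Delta$ of the four expressions in (11). Recall that $L_\pi/2=(1+p_\star R_2)/4$.

The logistic bounds give

$$
|\Delta p|\le\varepsilon/4,\qquad|\Delta v_p|\le\varepsilon/10,\qquad|\Delta\bar v_p|\le\varepsilon/20,
$$

and the leaf versions have an extra factor $R_2$. By (9) and (3), $0\le\delta\le\min\{\varepsilon/8,1\}$, so $|(X+\delta)^2-X^2|\le3\varepsilon/8$. On $[0,1/4]$, we have $0\le G\le1/16$ and $|G'|\le1$. Changing one factor at a time yields

$$
\begin{aligned}
|\Delta\mu_1|&\le\varepsilon\big(\tfrac w{20}+\tfrac r{10}+\tfrac r{32}\big),&
|\Delta S_1|&\le\varepsilon\big[\big(\tfrac1{10}+\tfrac3{128}\big)+\big(\tfrac1{64}+\tfrac1{40}+\tfrac1{40}\big)+\tfrac1{160}\big]\le\tfrac\varepsilon5,\\
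|\Delta\mu_2|&\le\varepsilon R_2^2\big(\tfrac w{20}+\tfrac r{10}\big),&
|\Delta S_2|&\le\tfrac{\varepsilon R_2}{10}(R_2^2+\nu)\le\tfrac{\varepsilon R_2^2}5.
\end{aligned}
$$

The conditional means satisfy $|X+\alpha\mu_1|\le1$ and $|Y+\alpha\mu_2|\le R_2$ at both scales, by Lemma A.1. Since $\alpha^2r^2\le4\alpha r$, each root moment changes by at most

$$
2\alpha|\Delta\mu_1|+4\alpha r|\Delta S_1|\le\varepsilon(\alpha\beta+\alpha r/16)\le\varepsilon(\alpha\beta+1/4).
$$

In the same way, $|\Delta W|\le2\alpha R_2|\Delta\mu_2|+4\alpha r|\Delta S_2|\le\varepsilon R_2^2\alpha\beta$. As $W,Y^2\in[0,R_2^2]$, the second leaf moment changes by

$$
|p_\star\Delta W+(W-Y^2)\Delta p|\le\varepsilon R_2^2(\alpha\beta+1/4).
$$

Finally, (3) gives $h_s|h_2|\le R_2/4$, so $|\mu_2|\le(1+w)R_2/4$. Using $\alpha\le4$, the first leaf moment changes by

$$
\alpha|p_\star\Delta\mu_2+\mu_2\Delta p|\le\varepsilon R_2\Big(\frac{p_\star R_2}5+\frac{\alpha r}{10}+\frac14+\frac{\alpha w}{16}\Big)\le\varepsilon R_2(\alpha\beta+L_\pi/2).\qquad\square
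$$

### A.4 Completion of Theorem 4.1

**Step 1: add the moment errors.** Fix $w$ and prescribed steps $\alpha_k\in[0,\bar\alpha]$, where $\bar\alpha\le a_{\max}$. Let $Z_k$ be the actual scaled iterates, which stay in $\mathcal D$ by Lemma A.1. Define $\xi_k=(m_k,n_k,U_k,V_k)$ by $\xi_0=\phi(Z_0)$ and $\xi_{k+1}=\Phi_{\alpha_k,w}(\xi_k)$. Put $e=\bar\alpha\beta+L_\pi/2$.

Because $\Phi_{\alpha_k,w}$ is affine and deterministic, averaging Lemma A.3 over $Z_k$ gives

$$
|\mathbb E\phi(Z_{k+1})-\Phi_{\alpha_k,w}(\mathbb E\phi(Z_k))|\le\varepsilon e\rho .
$$

Lemma A.2 and induction now give $|\mathbb E\phi(Z_k)-\xi_k|\le k\varepsilon e\rho$.

**Step 2: pass from moments to regret.** On $\mathcal D$, (1), (9), and $|p-p_\star|\le\varepsilon/4$ give

$$
\Big|\frac{\mathcal L(\varepsilon Z)}{\varepsilon^2}-\frac{h_pX^2+p_\star h_sY^2}2\Big|\le\varepsilon\Big(\frac1{30}+\frac{R_2^3}{30}+\frac{h_sR_2^2}8\Big)=\varepsilon t .
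$$

Together with Step 1, this yields

$$
\Big|\frac{\mathbb E\mathcal L(\varepsilon Z_k)}{\varepsilon^2}-\frac{h_pU_k+p_\star h_sV_k}2\Big|\le\varepsilon(t+kQ_{\max}e). \tag{13}
$$

For the mixture, take $\bar\alpha=\lambda$ and $k=K_M$ to obtain

$$
\mathbb E\mathcal L(\theta^M)\le\varepsilon^2R_M+\varepsilon^3\widetilde C_M. \tag{14}
$$

**Step 3: cover every RL schedule.** Extend a schedule in $\mathcal A_R$ to length $N_R$ with zero steps. At $w=0$, the expressions $U',V'$ in (5) do not involve $m,n$ and are nondecreasing in $U,V$. The definition of $\ell_{i,k}$ therefore gives $U_k\ge\ell_{1,k}$ and $V_k\ge\ell_{2,k}$ by induction. Applying (13) with $\bar\alpha=a_{\max}$ gives

$$
\mathbb E\mathcal L(\theta^\pi)\ge\varepsilon^2R_R-\varepsilon^3\widetilde C_R\qquad(\pi\in\mathcal A_R). \tag{15}
$$

**Step 4: cover every OPD rule.** Initially $p-p_\star=\varepsilon\bar v_px_0\ge\varepsilon h_ph_1$ by (3), so $p\ge q_A$. From any such state, OPD lowers the root logit by $\alpha(p-q_A)$. Since $\alpha\le4$ and $\sigma'\le1/4$, it lowers $p$ by at most $p-q_A$. Thus $p\ge q_A$ at all times on every path.

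Put $c=\varepsilon h_1>0$, so that $p\ge p_\star+h_pc$. The function $z\mapsto\mathrm{KL}(p\|\sigma(u_p+z))$ has derivative $\sigma(u_p+z)-p$ and is nonnegative at $z=c$. Using $\sigma(u_p+z)\le p_\star+h_pz+z^2/20$, we get

$$
\mathrm{KL}(p\|p_\star)\ge\int_0^c\{p-\sigma(u_p+z)\}\,dz\ge\int_0^c\Big\{h_p(c-z)-\frac{z^2}{20}\Big\}dz=\frac{h_pc^2}2-\frac{c^3}{60}.
$$

By (3) and $\underline v_p\le h_p$, we have $h_1\le1$, so $h_1^3/60\le t\le\widetilde C_R$. The leaf term of (1) is nonnegative. Hence, whatever the rates and stopping rule,

$$
\mathcal L(\theta^\pi)\ge\varepsilon^2R_D-\varepsilon^3\widetilde C_R\qquad(\pi\in\mathcal A_D). \tag{16}
$$

Subtracting (14) from the smaller of the bounds (15) and (16) proves (7). □
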